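# LQ Sampled-data Control under Markovian Delays of Any Order: An Exact LMI Hierarchy for Stabilizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear quadratic control of sampled-data systems whose delays are measured, shorter than the sampling period, and Markovian of arbitrary order. We construct finite systems of linear matrix inequalities, indexed by a cost level, that become feasible if and only if the system is stochastically stabilizable. The delay law needs neither a density nor continuity. For a fixed plant, weight, cost level, and accuracy, the size of the inequalities is bounded independently of the order. For autoregressive delays with a Lipschitz link, the bound is quasi-polynomial in the inverse accuracy, though exponential in the cost level up to logarithmic factors. We also prove that stochastic detectability is equivalent to detectability of the continuous-time plant through its state weight. When both properties hold, the inequalities give controllers arbitrarily close to optimal.

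## 1. Introduction

The delay of a packet in a shared network takes a continuum of values and is correlated with the delays of earlier packets. A controller that reads time-stamps can exploit this correlation. The resulting linear quadratic (LQ) problem concerns a Markov jump system whose mode is the vector of the last $p$ delays.

Lyapunov and Riccati theory for jump systems with a general mode space was developed by Kordonis and Papavassilopoulos [10] and by Costa and Figueiredo [2, 3]. Hosoe and Hagiwara [9] characterized second-moment stability for general coefficient processes. These criteria involve unknown functions of the mode or of its history.

Wakaiki, Ogura, and Hespanha [13] reduced the sampled-data LQ problem to the setting of [3]. By dividing the mode space into boxes, they obtained finitely many linear matrix inequalities (LMIs) that imply stochastic stabilizability and detectability [13, Theorems 5.2 and 5.8]. Their results have three restrictions:

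- They require a transition density, which continuous-valued delays of order $p\ge2$ never have (Remark 2.4).
- Their converses [13, Propositions 5.7 and 5.11] assume that an unknown Lyapunov function and gain can be approximated uniformly on boxes, and give no mesh size.
- The number of boxes grows exponentially with $p$.

Xiao, Hou, Zhang, and Deng later extended the Riccati theory [15] and applied gridding to robust stability [16], again assuming a density. Du, Balzano, and Ozay [7] studied the reduction of finitely many modes. Leon and Kara [11] treated discounted problems with bounded costs and infinite-order noise whose memory decays exponentially.

This paper addresses all three restrictions for the plant and information pattern of [13], in which delays are measured and shorter than one sampling period.

First, for every Borel delay law, we give an exact LMI hierarchy for stabilizability (Theorem 5.3). Let $\kappa_*$ be the worst-case optimal cost from a unit initial state, with the weight normalized as in Section 3. It is finite exactly when the system is stabilizable. On a grid of explicit resolution, our LMIs at level $\kappa$ and accuracy $\varepsilon$ satisfy
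$$
\kappa_*\le\kappa\quad\Longrightarrow\quad\text{the LMIs are feasible}\quad\Longrightarrow\quad\kappa_*\le(1+\varepsilon)\kappa .
$$
In contrast, the stabilizability LMIs of [13] can fail on every box partition for a stabilizable system that has a transition density (Proposition 6.2).

Second, for a given plant, weight, $\kappa$, and $\varepsilon$, the number $N$ of cells is bounded independently of $p$ (Theorem 5.4). For arbitrary laws, the bound is a tower of exponentials. Suppose, however, that the law of the next delay is a Lipschitz function, in total variation, of a fixed number of weighted sums of past delays. Then $\ln N=O(\kappa\ln^2(2\kappa/\varepsilon))$, with no decay rate imposed on the weights, and for finite $p$ the grid is found by linear programming. Without such structure, a deterministic test may need $2^p/p$ evaluations of the law (Proposition 6.3).

Third, detectability in the sampled-data problem needs no gridding. It holds if and only if the continuous-time pair $(Q_c,A_c)$ is detectable (Theorem 5.6).

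The main idea is to group delay histories by what they predict over a horizon determined by $\kappa$. We then add to the standard finite-mode LMI [4] a constraint on the variation of the unknowns between neighboring cells.

Several ingredients come from elsewhere. Partitions of finite depth and precision appear in [5], and relations preserved by couplings with high probability appear in [6, 8]. The use of forecasts as a state goes back to Akaike [1]. The estimate for value iteration is that of Lincoln and Rantzer [12], and the modification of a cost by a storage function is classical [14].

Section 2 states the problem, and Section 3 reduces it to a discrete-time problem with a positive definite weight. Section 4 gives the required Riccati theory without densities. Section 5 contains the main results, and Section 6 gives examples. The necessity proof is in the Appendix.

#### Notation

We write $\|\cdot\|$ for the Euclidean and induced norms, and $|\cdot|_\infty$ for the maximum norm. The symbol $\star$ stands for a block determined by symmetry. For a symmetric matrix $\Theta$ and a gain $F$, set
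$$
\Theta[F]:=\begin{bmatrix}I\\F\end{bmatrix}^{\top}\Theta\begin{bmatrix}I\\F\end{bmatrix}.
$$
All functions are Borel measurable. Inequalities between functions hold at every point unless stated otherwise.

The total variation distance is $d_{\rm TV}(\nu,\nu'):=\sup_{\mathcal B}|\nu(\mathcal B)-\nu'(\mathcal B)|$. A coupling of $\nu$ and $\nu'$ is a pair of random variables with these laws. A maximal coupling is one whose components agree with probability $1-d_{\rm TV}(\nu,\nu')$.

## 2. Problem Statement

The plant is
$$
\dot x(t)=A_cx(t)+B_cu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m .
$$
The sample $x(kh)$ reaches the controller at time $t_k:=kh+\tau_k$, together with its delay
$$
\tau_k\in\mathcal T:=[\tau_{\min},\tau_{\max}]\subset[0,h).
$$
The input equals $u_{-1}$ on $[0,t_0)$ and $u_k$ on $[t_k,t_{k+1})$.

Fix an order $p\in\mathbb N\cup\{\infty\}$, and let $\phi_k:=(\tau_k,\tau_{k-1},\dots)\in\mathcal M:=\mathcal T^p$. For $\phi=(\phi^0,\phi^1,\dots)\in\mathcal M$ and $t\in\mathcal T$, write $t\phi$ for the first $p$ entries of $(t,\phi^0,\phi^1,\dots)$. Set $\xi_k:=(x(kh),u_{k-1})$, and let $\mathcal F_k$ be the $\sigma$-field generated by $\xi_0,\phi_0,\dots,\phi_k$.

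**Assumption 2.1.** There is a Borel probability kernel $\pi$ from $\mathcal M$ to $\mathcal T$ such that, given $\mathcal F_k$, the delay $\tau_{k+1}$ has law $\pi(\phi_k,\cdot)$. The pair $(\xi_0,\phi_0)$ may have any distribution with $E\|\xi_0\|^2<\infty$.

Thus $\{\phi_k\}$ is a Markov chain. Its kernel $\mathcal G(\phi,\cdot)$ is the law of $t\phi$ when $t$ has law $\pi(\phi,\cdot)$. We use the following structure only to obtain small grids.

**Definition 2.2 (Autoregressive delays).** The delays are *autoregressive* if
$$
\pi(\phi,\cdot)=\Pi(f_0(\phi),\cdot),\qquad f_0(\phi):=\sum_{0\le j<p}a_j\phi^j,\qquad a_j\in\mathbb R^r,
$$
where each of the $r$ components of the sequence $(a_j)$ has $\ell^1$-norm at most one. The *link* $\Pi$ is a kernel from a compact set $\mathcal K\supset f_0(\mathcal M)$ to $\mathcal T$. It is *continuous* if $y\mapsto\Pi(y,\cdot)$ is weakly continuous. It is *$L_1$-Lipschitz* if $d_{\rm TV}(\Pi(y,\cdot),\Pi(y',\cdot))\le L_1|y-y'|_\infty$ on $\mathcal K$.

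An input is *admissible* if $u_k$ is $\mathcal F_k$-measurable and $E\|\xi_k\|^2\to0$. For weights $Q_c\ge0$ and $R_c>0$, its cost is
$$
\mathcal J_c(u):=E\int_0^\infty\big(x(t)^\top Q_cx(t)+u(t)^\top R_cu(t)\big)\,dt .
$$

**Problem 2.3.** Under Assumption 2.1, characterize stabilizability by finite LMIs. Obtain from them one controller that nearly minimizes $\mathcal J_c$ among admissible inputs for every initial distribution.

**Remark 2.4.** Assumption 2.1 of [13] requires every $\mathcal G(\phi,\cdot)$ to have a density with respect to one $\sigma$-finite measure $\mu$. This is impossible if $p\ge2$ and $\tau_{\min}<\tau_{\max}$. Indeed, $\mathcal G(\phi,\cdot)$ is carried by the slice $\{\psi:\psi^1=\phi^0\}$, and only countably many of these disjoint slices can have positive $\mu$-measure. If a density is required only for $\mu$-almost every $\phi$, the same argument confines the delays to a countable set.

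## 3. Reduction to a Discrete-time Problem with a Positive Definite Weight

Let $z_k:=(\xi_k,u_k)$ and $\Gamma(\tau):=\int_0^{h-\tau}e^{A_cs}B_c\,ds$. Integration over one sampling period gives, as in [13, Section 3],
$$
\xi_{k+1}=M(\phi_k)z_k,\qquad \mathcal J_c(u)=\sum_{k\ge0}E\,z_k^\top\Lambda(\phi_k)z_k. \tag{3.1}
$$
Here $M=[A\ \ B]$ and, with $\tau=\phi^0$,
$$
A(\phi)=\begin{bmatrix}e^{A_ch}&\Gamma(0)-\Gamma(\tau)\\0&0\end{bmatrix},\qquad
B(\phi)=\begin{bmatrix}\Gamma(\tau)\\I\end{bmatrix},\qquad
\Lambda=\begin{bmatrix}Q&W\\\star&R\end{bmatrix}\ge0 .
$$
For $z=(x_0,v,u)$, the number $z^\top\Lambda(\phi)z$ is the cost on $[0,h]$ of the trajectory that starts at $x_0$, with input $v$ before time $\tau$ and $u$ afterwards. Both $M$ and $\Lambda$ are smooth functions of $\tau$.

The matrix $\Lambda$ may be singular. A storage function removes this degeneracy.

**Lemma 3.1.** *If $(Q_c,A_c)$ is detectable, there are a constant matrix $Z>0$ and a scalar $\vartheta>0$, independent of $p$ and $\pi$, such that*
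$$
H:=\vartheta\Lambda+\operatorname{diag}(Z,0)-M^\top ZM\ge I. \tag{3.2}
$$

*Proof.* Choose $L_c$ so that $A_o:=A_c+L_cQ_c$ is Hurwitz, and let $P>0$ solve $A_o^\top P+PA_o=-2I$. Since $\|Q_cx\|^2\le\|Q_c\|\,x^\top Q_cx$ and $R_c>0$, there is $c_1>0$ such that
$$
\frac{d}{dt}x^\top Px=-2\|x\|^2+2x^\top P(B_cu-L_cQ_cx)\le-\|x\|^2+c_1\big(x^\top Q_cx+u^\top R_cu\big).
$$
Let $z=(x_0,v,u)$. Since $\tau_{\max}<h$, there is $c_2>0$ with $c_2z^\top\Lambda z\ge2\|u\|^2$. Put $Z_0:=\operatorname{diag}(P,I)$. Integrating over $[0,h]$, we obtain
$$
z^\top\big((c_1+c_2)\Lambda+\operatorname{diag}(Z_0,0)-M^\top Z_0M\big)z\ge\int_0^h\|x(t)\|^2dt+\|v\|^2+\|u\|^2 .
$$
The right-hand side is a positive definite form in $z$ that depends continuously on $\tau\in\mathcal T$. It is therefore at least $c_3\|z\|^2$ for some $c_3>0$. Take $Z=Z_0/c_3$ and $\vartheta=(c_1+c_2)/c_3$. ∎

Define $\mathcal J_H(u):=\sum_kE\,z_k^\top H(\phi_k)z_k$. For the weight (3.2) and any admissible input, telescoping gives
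$$
\mathcal J_H(u)=\vartheta\mathcal J_c(u)+E\,\xi_0^\top Z\xi_0. \tag{3.3}
$$
We use (3.2) for the LQ problem. To test stabilizability alone, one may take $H=I$, and detectability is then not needed. In either case, $L_0\ge1$ denotes a Lipschitz constant of $M$ and $H$ as functions of $\phi^0$.

## 4. LQ Control for Markov Jump Systems without Densities

In this section and Section 5.1, $\mathcal G$ may be any kernel on any Borel space $\mathcal M$. The functions $M=[A\ \ B]$ and $H\ge I$ need only be bounded. We include the short dynamic programming arguments because [3] assumes a density.

**Definition 4.1.** The system $\xi_{k+1}=A(\phi_k)\xi_k$ is *stochastically stable* if $\sum_kE\|\xi_k\|^2<\infty$ for every initial distribution with $E\|\xi_0\|^2<\infty$. A bounded gain $F$ is *stabilizing* if $A+BF$ has this property. The pair $(A,B)$ is *stochastically stabilizable* if such a gain exists.

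For a stabilizing $F$, let $\xi^\top S_F(\phi)\xi$ be the cost $\mathcal J_H$ of $u_k=F(\phi_k)\xi_k$ from the initial point $(\xi,\phi)$. For a bounded function $V\ge0$, define
$$
\mathcal E(V)(\phi):=\int V(\psi)\,\mathcal G(\phi,d\psi),\qquad \mathcal Q(V):=H+M^\top\mathcal E(V)M .
$$
Let $\mathcal R(V)$ be the Schur complement of the input block of $\mathcal Q(V)$, so that
$$
\xi^\top\mathcal R(V)\xi=\min_u\begin{bmatrix}\xi\\u\end{bmatrix}^\top\mathcal Q(V)\begin{bmatrix}\xi\\u\end{bmatrix}.
$$
For every adapted input, conditioning on $\mathcal F_k$ gives
$$
E\,z_k^\top\mathcal Q(V)(\phi_k)z_k=E\,z_k^\top H(\phi_k)z_k+E\,\xi_{k+1}^\top V(\phi_{k+1})\xi_{k+1}. \tag{4.1}
$$

**Lemma 4.2.** *Let $V\ge0$ be bounded, and let $0\le\sigma<1$.*

1. *If a bounded gain $F$ satisfies $\mathcal Q(V)[F]\le V+\sigma(I+F^\top F)$, then $F$ is stabilizing and $S_F\le V/(1-\sigma)$.*
2. *If $\mathcal Q(V)+\sigma I\ge\operatorname{diag}(V,0)$, then every adapted input satisfies $\mathcal J_H(u)\ge E\,\xi_0^\top V(\phi_0)\xi_0/(1+\sigma)$.*

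*Proof.* Put $v_k:=E\,\xi_k^\top V(\phi_k)\xi_k$ and $g_k:=E\,z_k^\top H(\phi_k)z_k\ge E\|z_k\|^2$. In the first case, (4.1) gives $(1-\sigma)g_k\le v_k-v_{k+1}$. In the second case, we may assume $\sum_kg_k<\infty$. Then $v_k\to0$, and (4.1) gives $(1+\sigma)g_k\ge v_k-v_{k+1}$. Summation over $k$ proves both claims. ∎

Define the Riccati iterates and the *cost level* by
$$
S^{(0)}:=0,\qquad S^{(k+1)}:=\mathcal R(S^{(k)}),\qquad \kappa_*:=\sup_{k,\phi}\|S^{(k)}(\phi)\|\in[1,\infty].
$$
By (4.1) and induction, $\xi^\top S^{(k)}(\phi)\xi$ is the minimal $k$-step cost from $(\xi,\phi)$.

**Proposition 4.3.** *The pair $(A,B)$ is stochastically stabilizable if and only if $\kappa_*<\infty$. In that case, $S^{(k)}$ increases to a solution $S$ of $S=\mathcal R(S)$, with $S\ge I$ and $\sup_\phi\|S(\phi)\|=\kappa_*$. The gain $K$ that attains the minimum in $\mathcal R(S)$ is stabilizing, minimizes $\mathcal J_H$, and satisfies $S_K=S$. For every finite $\kappa\ge\kappa_*$,*
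$$
0\le S-S^{(k)}\le\kappa e^{-k/\kappa}I. \tag{4.2}
$$

*Proof.* Suppose $\kappa_*=\infty$. For each $l\ge1$, choose an initial point with $\|\xi\|=1$ from which every input costs at least $2^l$. Give this point probability $2^{-l}$. Every input then has infinite expected cost. Since $H$ is bounded, no bounded gain is stabilizing.

Suppose $\kappa_*<\infty$. The map $\mathcal R$ is monotone, so the iterates increase to a limit $S\ge S^{(1)}\ge I$. Bounded convergence gives $S=\mathcal R(S)$. The gain $K$ is bounded because $\mathcal Q(S)\ge I$. Both parts of Lemma 4.2 apply with $V=S$ and $\sigma=0$, which proves the claims about $K$.

For (4.2), we argue as in [12]. If $S^{(k)}\ge cS$ with $c\in[0,1]$, then $\mathcal Q(S^{(k)})\ge c\,\mathcal Q(S)+(1-c)I$. Hence
$$
S^{(k+1)}\ge cS+(1-c)I\ge\big(c+(1-c)/\kappa\big)S .
$$
Induction gives $S-S^{(k)}\le(1-1/\kappa)^kS$. ∎

For the weight (3.2), the gain $K$ also minimizes $\mathcal J_c$ among admissible inputs, by (3.3).

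**Remark 4.4.** When $\mathcal G$ has a density with respect to $\mu$, our notion of stabilizability agrees with that of [3, 13]. Ours implies theirs, because we allow more initial distributions. Conversely, by [13, Theorem 4.2 and Proposition 4.3], their notion provides essentially bounded $V\ge0$ and $F$, and a scalar $c>0$, with
$$
V-(A+BF)^\top\mathcal E(V)(A+BF)\ge cI\qquad\mu\text{-almost everywhere}. \tag{4.3}
$$
On the exceptional null set, replace $F$ by zero and $V$ by a large multiple of $I$. This leaves $\mathcal E(V)$ unchanged, and (4.3) now holds everywhere. A multiple of $V$ then satisfies Lemma 4.2(1) with $\sigma=0$.

## 5. Necessary and Sufficient Conditions for Stochastic Stabilizability and Detectability

### 5.1. Stochastic Stabilizability

Two points of one cell may be far apart. We only require that they have nearly the same future for a prescribed number of steps.

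**Definition 5.1.** Let $T\ge0$ be an integer, and let $\delta\in(0,1]$. A *$(T,\delta)$-grid* is a partition of $\mathcal M$ into nonempty Borel cells $\mathcal B_1,\dots,\mathcal B_N$, together with symmetric relations ${\approx_0}\supset{\approx_1}\supset\dots\supset{\approx_{T+1}}$ on $\mathcal M$, satisfying the following conditions.

- **(G1)** If $\phi$ and $\psi$ lie in the same cell, then $\phi\approx_{T+1}\psi$.
- **(G2)** If $0\le k\le T$ and $\phi\approx_{k+1}\psi$, then $\|M(\phi)-M(\psi)\|\le\delta$ and $\|H(\phi)-H(\psi)\|\le\delta$. Moreover, $\mathcal G(\phi,\cdot)$ and $\mathcal G(\psi,\cdot)$ have a coupling $(\phi',\psi')$ such that $\phi'\approx_k\psi'$ on an event of probability at least $1-\delta$.

The cells $\mathcal B_j$ and $\mathcal B_l$ are *adjacent* if $\phi\approx_T\psi$ for some $\phi\in\mathcal B_j$ and $\psi\in\mathcal B_l$.

This definition involves no Lyapunov function or gain. Section 5.2 shows that such grids always exist.

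Put $\beta:=\max\{1,\sup_\phi\|M(\phi)\|\}$. Choose nodes $c_i\in\mathcal B_i$, and define
$$
M_i:=M(c_i),\quad H_i:=H(c_i),\quad w_{ij}:=\mathcal G(c_i,\mathcal B_j),\quad
\mathbf M_i:=\begin{bmatrix}\sqrt{w_{i1}}\,M_i\\\vdots\\\sqrt{w_{iN}}\,M_i\end{bmatrix}.
$$
The unknowns are symmetric matrices $X_i$ and matrices $Y_i$. Write $U_i:=[X_i\ \ Y_i^\top]^\top$ and $\mathbf X:=\operatorname{diag}(X_1,\dots,X_N)$. For given $\gamma\ge1$ and $\eta>0$, consider the LMIs
$$
\begin{bmatrix}X_i&U_i^\top&U_i^\top\mathbf M_i^\top\\\star&H_i^{-1}&0\\\star&\star&\mathbf X\end{bmatrix}\ge0,\qquad X_i\ge\gamma^{-1}I\qquad(i=1,\dots,N), \tag{5.1}
$$
$$
X_j\le(1+\eta)X_l\qquad\text{whenever $\mathcal B_j$ and $\mathcal B_l$ are adjacent}. \tag{5.2}
$$
With a solution we associate the functions $V$ and $F$ that equal $V_i:=X_i^{-1}$ and $F_i:=Y_iX_i^{-1}$ on $\mathcal B_i$.

**Theorem 5.2.** *Take any $(T,\delta)$-grid, and suppose that $\sigma:=\beta^2\gamma(\eta+4\delta)<1$. If (5.1) and (5.2) hold, then $F$ is stabilizing and*
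$$
S\le S_F\le V/(1-\sigma).
$$

*Proof.* We have $\mathcal E(V)(c_i)=\sum_jw_{ij}V_j$. By a Schur complement and a congruence with $V_i$, the first inequality in (5.1) is equivalent to
$$
\Big(H_i+M_i^\top\sum_jw_{ij}V_jM_i\Big)[F_i]\le V_i, \tag{5.3}
$$
that is, to $\mathcal Q(V)(c_i)[F_i]\le V_i$.

Since $0<V_j\le\gamma I$, we have $\|V_j-V_l\|\le\gamma$ for all $j,l$. For adjacent cells, (5.2) in both directions gives $\|V_j-V_l\|\le\gamma\eta$.

Let $\phi\in\mathcal B_i$. By (G1) and (G2), the successors of $\phi$ and $c_i$ can be coupled so that they lie in adjacent cells with probability at least $1-\delta$. Therefore $\|\mathcal E(V)(\phi)-\mathcal E(V)(c_i)\|\le\gamma(\eta+\delta)$, and
$$
\|\mathcal Q(V)(\phi)-\mathcal Q(V)(c_i)\|\le\delta+2\beta\gamma\delta+\beta^2\gamma(\eta+\delta)\le\sigma .
$$
Together with (5.3), this gives $\mathcal Q(V)[F]\le V+\sigma(I+F^\top F)$ on $\mathcal M$. Lemma 4.2(1) and Proposition 4.3 finish the proof. ∎

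Our main result shows that this condition is also necessary, and states how fine the grid has to be.

**Theorem 5.3.** *Let $\mathcal G$ be any Borel kernel, and let $M$ and $H\ge I$ be bounded. For $\kappa\ge1$ and $\varepsilon\in(0,1]$, set*
$$
\gamma=\Big(1+\frac\varepsilon3\Big)\kappa,\qquad
\eta=\frac{\varepsilon}{16\beta^2\kappa},\qquad
T=\Big\lceil\kappa\ln\frac{256\beta^4\kappa^2}{\varepsilon}\Big\rceil,\qquad
\delta=\frac{\varepsilon}{1024\beta^6\kappa^3T}. \tag{5.4}
$$
*The following statements hold on every $(T,\delta)$-grid and for every choice of nodes.*

1. *If (5.1)–(5.2) are feasible, then $F$ is stabilizing and $\kappa_*\le(1+\varepsilon)\kappa$.*
2. *If $\kappa_*\le\kappa$, then (5.1)–(5.2) are feasible and $\sum_i\operatorname{tr}X_i$ attains its maximum over their solutions. Every maximizer satisfies*
$$
S\le S_F\le(1+\varepsilon/3)V\le(1+\varepsilon)S\qquad\text{on }\mathcal M. \tag{5.5}
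$$

*In particular, for any fixed $\varepsilon$, the pair $(A,B)$ is stochastically stabilizable if and only if the LMIs are feasible for some integer $\kappa$. They are then feasible for all sufficiently large $\kappa$.*

The proof is given in the Appendix.

Suppose that $(Q_c,A_c)$ is detectable and $H$ is the weight (3.2). By (3.3) and (5.5), the input $u^F_k=F(\phi_k)\xi_k$ of part 2 satisfies
$$
\mathcal J_c(u^F)\le\inf_{u\ \mathrm{admissible}}\mathcal J_c(u)+\frac{\varepsilon\kappa}{\vartheta}E\|\xi_0\|^2
$$
for every initial distribution. Together with the grids constructed next, this solves Problem 2.3.

### 5.2. Construction and Size of the Grids

For autoregressive delays, put $a_j:=0$ for $j\ge p$, and define
$$
f_i(\phi):=\sum_{0\le j<p}a_{i+j}\phi^j,\qquad
\Phi_k(\phi):=\big(\phi^0,f_0(\phi),\dots,f_{k-1}(\phi)\big),\qquad
d_k(\phi,\psi):=|\Phi_k(\phi)-\Phi_k(\psi)|_\infty .
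$$
The vector $f_i(\phi)$ is the contribution of the present history to the argument of the link $i$ steps later.

**Theorem 5.4.** *Let $T\ge0$ and $\delta\in(0,1]$.*

1. *In the setting of Section 4, a $(T,\delta)$-grid always exists. For the system (3.1), its number of cells can be bounded in terms of $T$, $\delta$, and $hL_0$ alone.*

2. *Suppose that the delays are autoregressive with a continuous link. There is $\theta>0$, depending only on $T$, $\delta$, $L_0$, and $\Pi$, such that every finite Borel partition into cells of $d_{T+1}$-diameter at most $\theta$ yields a $(T,\delta)$-grid. For an $L_1$-Lipschitz link, one may take $\theta=\delta/\max\{L_0,L_1\}$.*

3. *In the setting of part 2, partition $\mathcal M$ according to the integer parts of the entries of $\Phi_{T+1}/\theta$. This grid has*
$$
N\le(n_\theta+1)^s,\qquad n_\theta:=\big(1+r(T+1)\big)\lceil h/\theta\rceil,
$$
*where $s\le\min\{p,\,1+r(T+1)\}$ is the rank of the linear map $\Phi_{T+1}$. If $p<\infty$, the cells, nodes, and adjacent pairs are found by $O(n_\theta N+N^2)$ linear programs with $O(p)$ variables and $O(p+n_\theta)$ constraints. Each $w_{ij}$ is the probability of an interval under $\Pi(f_0(c_i),\cdot)$.*

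*Proof.* 1. Let $\mathcal P_0$ be a finite Borel partition on whose cells $M$ and $H$ vary by at most $\delta$. For (3.1), it suffices to divide the range of $\phi^0$ into $\lceil hL_0/\delta\rceil$ intervals.

Given $\mathcal P_k$ with $N_k$ cells, form $\mathcal P_{k+1}$ by splitting each cell according to the integer vector
$$
\big(\lfloor N_k\,\mathcal G(\phi,\mathcal B)/\delta\rfloor\big)_{\mathcal B\in\mathcal P_k}.
$$
Then $N_{k+1}\le N_k(N_k/\delta+1)^{N_k}$. Let $\phi\approx_k\psi$ mean that the two points share a cell of $\mathcal P_k$.

If $\phi\approx_{k+1}\psi$, the laws of the $\mathcal P_k$-cells of their successors are within $\delta$ in total variation. Couple these cells maximally, and then draw each successor from its conditional law in its cell. This proves (G2), so $\mathcal P_{T+1}$ is a $(T,\delta)$-grid.

2. The identity $f_i(t\phi)=a_it+f_{i+1}(\phi)$ and the bound $|a_i|_\infty\le1$ give
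$$
d_k(t\phi,t'\psi)\le|t-t'|+d_{k+1}(\phi,\psi). \tag{5.6}
$$
We choose numbers $\delta/L_0\ge\theta_0\ge\dots\ge\theta_{T+1}=:\theta$, and let $\phi\approx_k\psi$ mean $d_k(\phi,\psi)\le\theta_k$. These relations are nested, (G1) holds, and so do the bounds on $M$ and $H$ in (G2). It remains to provide the couplings.

For a Lipschitz link, take every $\theta_k$ equal to $\delta/\max\{L_0,L_1\}$. If $\phi\approx_{k+1}\psi$, the next delays can be coupled so that $t=t'$ with probability at least $1-\delta$. On that event, (5.6) gives $t\phi\approx_kt'\psi$.

For a continuous link, recall that the Wasserstein distance $\min E|t-t'|$, taken over couplings, metrizes weak convergence on $\mathcal T$. The link is uniformly continuous in this distance because $\mathcal K$ is compact. Take $\theta_0=\delta/L_0$. Choose $\theta_{k+1}\le\theta_k/2$ so small that $\Pi(y,\cdot)$ and $\Pi(y',\cdot)$ have a coupling with $E|t-t'|\le\delta\theta_k/2$ whenever $|y-y'|_\infty\le\theta_{k+1}$. By Markov's inequality, $|t-t'|\le\theta_k/2$ with probability at least $1-\delta$. Now (5.6) proves (G2).

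3. Each entry of $\Phi_{T+1}$ ranges over an interval of length less than $h$, which contains at most $\lceil h/\theta\rceil$ multiples of $\theta$. Hence the cell of $\phi$ is determined by at most $n_\theta$ affine inequalities on the $s$-dimensional range of $\Phi_{T+1}$. The standard count for hyperplane arrangements gives
$$
N\le\sum_{i\le s}\binom{n_\theta}{i}\le(n_\theta+1)^s .
$$

To list the cells, insert the inequalities one at a time and discard empty pieces. At most $N$ pieces remain after each insertion. Nonemptiness is decided by a linear program that maximizes a common slack in the strict inequalities, and its solution supplies a node. One further program per pair of cells decides adjacency. Finally, $\mathcal B_j$ is convex and $t\mapsto tc_i$ is affine, so $\{t:tc_i\in\mathcal B_j\}$ is an interval. ∎

Substituting (5.4) gives the following bound.

**Corollary 5.5.** *For autoregressive delays with an $L_1$-Lipschitz link, Theorem 5.3 holds on a grid with*
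$$
N\le\Big(\frac{C_0r\kappa^5}{\varepsilon}\ln^2\frac{2\kappa}{\varepsilon}\Big)^{s},\qquad
s\le\min\Big\{p,\ C_0r\kappa\ln\frac{2\kappa}{\varepsilon}\Big\},
$$
*where $C_0$ depends only on $\beta$, $h$, $L_0$, and $L_1$.*

For the exponential window $a_j=(1-\lambda)\lambda^j$ with $0<\lambda<1$ and $p=\infty$, we have $s\le2$. Thus $N$ is polynomial in $\kappa/\varepsilon$.

Every weakly continuous kernel of finite order is autoregressive with $r=p$ and unit vectors $a_j$. Since $d_k(\phi,\psi)\le|\phi-\psi|_\infty$, our hierarchy is exact on sufficiently small ordinary boxes for all such kernels.

### 5.3. Stochastic Detectability

Following [13], put $\bar A:=A-BR^{-1}W^\top$, and let $C$ satisfy $C^\top C=Q-WR^{-1}W^\top$. The pair $(C,\bar A)$ is *stochastically detectable* if $\bar A+LC$ is stochastically stable for some bounded function $L$. This is the property that [13, Theorem 5.8] is used to verify in the sampled-data problem.

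**Theorem 5.6.** *For the system (3.1), with any order $p$ and any kernel $\pi$, the pair $(C,\bar A)$ is stochastically detectable if and only if $(Q_c,A_c)$ is detectable. In that case, with $Z$ and $\vartheta$ from Lemma 3.1, the gain*
$$
L:=-\vartheta\bar A\,\Omega^{-1}C^\top,\qquad\Omega:=Z+\vartheta C^\top C,
$$
*makes $\bar A+LC$ exponentially stable, uniformly over all delay sequences in $\mathcal T$.*

*Proof.* Let $(Q_c,A_c)$ be detectable. From $H[-R^{-1}W^\top]\ge I$ we obtain $\bar A^\top Z\bar A\le\Omega-I$. Since $\bar A+LC=\bar A\Omega^{-1}Z$, it follows that
$$
(\bar A+LC)^\top Z(\bar A+LC)\le Z\Omega^{-1}Z-Z\Omega^{-2}Z\le Z-cI
$$
for some $c>0$. Here we used that $\Omega$ is bounded and $\Omega\ge Z$. Thus $Z$ is a common Lyapunov matrix for all delay sequences.

If $(Q_c,A_c)$ is not detectable, there is a complex vector $v\ne0$ with $A_cv=\lambda v$, $Q_cv=0$, and $\operatorname{Re}\lambda\ge0$. Put $\xi=(v,0)$ and $z=(\xi,0)$. The corresponding trajectory has zero cost, so $\Lambda z=0$. Hence $Q\xi=0$, $W^\top\xi=0$, and $C\xi=0$.

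For every $L$ and every $\phi$, we therefore have $(\bar A+LC)\xi=e^{\lambda h}\xi$. The real or the imaginary part of $\xi$ starts a trajectory that is not square summable. ∎

## 6. Examples

For the next three results, take $H=I$ and the controllable plant
$$
h=1,\qquad\mathcal T=[0,5/8],\qquad A_c=\operatorname{diag}(a,2a),\qquad B_c=\begin{bmatrix}1\\1\end{bmatrix},\qquad a=8\ln2. \tag{6.1}
$$
Let $\nu_0$ denote the unit mass at zero.

**Lemma 6.1.** *There is a constant $\kappa_0$ such that the following hold for (6.1).*

1. *If, from every initial history, $\tau_k=0$ almost surely for all $k\ge2$, then $\kappa_*\le\kappa_0$.*
2. *Suppose that for each $k$, given some $\sigma$-field containing $\mathcal F_k$, the delay $\tau_{k+1}$ takes two equally likely values that differ by $1/8$. Then no input is admissible from $x(0)=(1,0)$ and $u_{-1}=0$.*

*Proof.* For the first claim, use zero input for two steps. Then use a stabilizing gain for the delay-free sampled plant, which is controllable.

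For the second claim, put $q_k:=ax_1(t_k)-2ax_2(t_k)$ and $v_k:=2ax_2(t_k)+u_k$. Both are $\mathcal F_k$-measurable. Over $[t_k,t_{k+1})$, the derivatives $\dot x_1$ and $\dot x_2$ are multiplied by $\rho$ and $\rho^2$, where $\rho=e^{a(t_{k+1}-t_k)}$. Since $\dot x_1-\dot x_2=ax_1-2ax_2$, we get
$$
q_{k+1}=\rho q_k-\rho(\rho-1)v_k .
$$
Conditionally, $\rho$ takes two values $\chi$ and $2\chi$, with $\chi\ge e^{3a/8}=8$. The corresponding values $q^-$ and $q^+$ of $q_{k+1}$ satisfy
$$
q^--\frac{\chi-1}{4\chi-2}\,q^+=\frac{\chi^2}{2\chi-1}\,q_k .
$$
The first fraction lies in $(0,1/4)$ and the second exceeds $4$. The Cauchy–Schwarz inequality gives $(q^-)^2+(q^+)^2\ge15q_k^2$, and hence $Eq_{k+1}^2\ge7Eq_k^2$. Since $q_0\ge a$ and $|q_k|$ is at most a constant times $\|\xi_k\|$, we conclude that $E\|\xi_k\|^2\to\infty$. ∎

**Proposition 6.2.** *For (6.1) with $p=1$, there is a kernel with a transition density for which $(A,B)$ is stochastically stabilizable, but the LMIs of [13, Theorem 5.2] are infeasible on every partition into finitely many intervals.*

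*Proof.* Take a Borel set $D\subset\mathbb R$ of period $1/8$ such that both $D$ and its complement meet every open interval in positive Lebesgue measure. Let $\nu$ be normalized Lebesgue measure on $D\cap[0,1/4)$. Set $\pi(\tau,\cdot)=\nu_0$ for $\tau\in D\cup\{0\}$, and $\pi(\tau,\cdot)=\nu$ otherwise.

This kernel has a density with respect to the sum $\mu$ of Lebesgue measure and $\nu_0$. The delays vanish from $k=2$ onward, so $(A,B)$ is stabilizable by Lemma 6.1(1).

Suppose that the LMIs of [13] are feasible. The proof of [13, Theorem 5.2] then gives (4.3), with $V>0$ and $F$ constant on each interval of the partition. Outside $D\cup\{0\}$, the function $\mathcal E(V)$ equals $\bar V:=\int V\,d\nu$. Thus (4.3) holds with $\bar V$ in place of $\mathcal E(V)$ on a dense set. By continuity of $A$ and $B$, it holds in that form on every nondegenerate interval of the partition, and hence $\nu$-almost everywhere.

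It follows that $F$ gives an admissible input when the delays are independent with law $\nu$. But given $\tau_{k+1}$ modulo $1/8$, such a delay has two equally likely values that differ by $1/8$. This contradicts Lemma 6.1(2). ∎

The next proposition shows that some structure, such as that of Definition 2.2, is needed to set up a test efficiently for large $p$.

**Proposition 6.3.** *Consider (6.1) with finite $p$, and kernels satisfying $d_{\rm TV}(\pi(\phi,\cdot),\pi(\psi,\cdot))\le8|\phi-\psi|_\infty$. Suppose that a deterministic procedure accesses $\pi$ only by querying laws $\pi(\phi,\cdot)$, and that it distinguishes $\kappa_*\le\kappa_0$ from $\kappa_*=\infty$. Then it makes at least $2^p/p$ queries in the worst case.*

*Proof.* Call the values $0,1/8$ low and the values $1/2,5/8$ high. Each history formed from these values has a low/high pattern. The patterns fall into at least $2^p/p$ classes under cyclic shifts. For a class $c$, let $\mathcal C_c$ be the set of histories with pattern in $c$, and put
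$$
b_c(\phi):=\max\{0,\,1-8\operatorname{dist}_\infty(\phi,\mathcal C_c)\}.
$$
The sets $\mathcal C_c$ are at least $3/8$ apart, so the sets $\{b_c>0\}$ are disjoint.

Let $\nu_\phi$ be uniform on the low values if $\phi^{p-1}\le5/16$, and uniform on the high values otherwise. Define
$$
\pi_c(\phi,\cdot):=(1-b_c(\phi))\nu_0+b_c(\phi)\nu_\phi .
$$
If $\nu_\phi=\nu_\psi$ or $b_c(\phi)b_c(\psi)=0$, the laws at $\phi$ and $\psi$ are within $|b_c(\phi)-b_c(\psi)|$ in total variation. Otherwise $|\phi-\psi|_\infty>1/8$. Hence $\pi_c$ satisfies the Lipschitz bound.

Under $\pi_c$, a history in $\mathcal C_c$ has its pattern shifted cyclically, so it stays in $\mathcal C_c$. By Lemma 6.1(2), this kernel has $\kappa_*=\infty$. The constant kernel $\nu_0$ has $\kappa_*\le\kappa_0$. A procedure that makes fewer than $2^p/p$ queries on the constant kernel misses some set $\{b_c>0\}$, and therefore gives the same answer for $\pi_c$. ∎

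**Example 6.4 (Moving averages).** Return to a general plant. In [13, Section 6], the next delay has a normal law truncated to $\mathcal T$ and centered at the average of the last two delays. Let the average run over the last $p$ delays instead, so that $r=1$ and $a_j=1/p$.

Let $\varsigma$ be the standard deviation before truncation, and let $g_y$ be the truncated density with center $y$ and mean $\bar t_y$. Then $\partial_yg_y(t)=g_y(t)(t-\bar t_y)/\varsigma^2$. Hence the link is Lipschitz with $L_1=h/(4\varsigma^2)$.

Consider a box on which $f_0$ varies by at most a fraction $\alpha<1$ of its range. By the inequality of arithmetic and geometric means, its relative volume is at most $\alpha^p$. Resolving $f_0$ to this accuracy therefore takes at least $\alpha^{-p}$ boxes.

On the other hand, $f_0\ge f_1\ge\dots\ge f_T\ge f_0-Th/p$. Once $p\ge Th/\theta$, the integers $\lfloor f_i/\theta\rfloor$ drop at most once, and by one. The grid of Theorem 5.4(3) then has
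$$
N\le(T+1)\big(\lceil h/\theta\rceil+1\big)^2
$$
cells, which is polynomial in $\kappa/\varepsilon$.

The cost level also stays bounded in $p$ under a natural condition. Consider the frozen chain $(\tau,y)\mapsto(t,y)$ on $\mathcal T^2$, where $t$ has law $\Pi(y,\cdot)$. Suppose that its system is stabilizable, with Riccati solution $S^\circ$, gain $K^\circ$, and level $\kappa^\circ$.

Apply Lemma A.1 to the frozen chain, with every relation $\approx_k$ given by $\tau=\tau'$ and $|y-y'|\le\delta/L_1$. Taking $T$ large and then $\delta$ small shows that $S^\circ$ is uniformly continuous in $y$, uniformly in $\tau$. Since $|f_0(t\phi)-f_0(\phi)|\le h/p$, the functions $S^\circ(\phi^0,f_0(\phi))$ and $K^\circ(\phi^0,f_0(\phi))$ satisfy Lemma 4.2(1) with $\sigma\to0$ as $p\to\infty$. Thus $\limsup_{p\to\infty}\kappa_*\le\kappa^\circ$.

## 7. Concluding Remarks

For measured delays shorter than one sampling period, we obtained an exact LMI hierarchy for stochastic stabilizability under an arbitrary Borel delay law, and we reduced stochastic detectability to a deterministic test. When both properties hold, the LMIs give near-optimal controllers. For a given plant, weight, cost level, and accuracy, their size is bounded independently of the order of the delay model.

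Infeasibility at level $\kappa$ proves only that $\kappa_*>\kappa$, so it does not by itself rule out stabilizability. The constants in (5.4) are not optimized, although Theorem 5.2 may be used on coarser grids. We do not know whether the exponential dependence on $\kappa$ in Corollary 5.5 can be avoided for general autoregressive coefficients.

## Appendix A. Proof of Theorem 5.3

We first show that the Riccati solution is nearly constant on related points. This estimate replaces the approximation hypothesis of [13].

**Lemma A.1.** *Suppose that $\kappa_*\le\kappa$ and that symmetric relations $\approx_k$ satisfy (G2). If $\phi\approx_T\psi$, then*
$$
\|S(\phi)-S(\psi)\|\le4\beta^2\kappa^2\delta T+\kappa e^{-T/\kappa}.
$$

*Proof.* Put $e_k:=4\beta^2\kappa\delta k$. We show by induction on $k\le T$ that
$$
\phi\approx_k\psi\quad\Longrightarrow\quad S^{(k)}(\phi)\le(1+e_k)S^{(k)}(\psi). \tag{A.1}
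$$
The case $k=0$ is trivial. Let $\phi\approx_{k+1}\psi$. The coupling in (G2) and the bounds $0\le S^{(k)}\le\kappa I$ give
$$
\mathcal E(S^{(k)})(\phi)\le(1+e_k)\,\mathcal E(S^{(k)})(\psi)+\kappa\delta I .
$$
Replacing $H(\phi)$ and $M(\phi)$ by $H(\psi)$ and $M(\psi)$ changes $\mathcal Q(S^{(k)})(\phi)$ by at most $\delta+2\beta\kappa\delta$ in norm. Since $\mathcal Q(S^{(k)})\ge I$, we obtain
$$
\mathcal Q(S^{(k)})(\phi)\le(1+e_k)\,\mathcal Q(S^{(k)})(\psi)+(1+2\beta\kappa+\beta^2\kappa)\delta I\le(1+e_{k+1})\,\mathcal Q(S^{(k)})(\psi).
$$
Minimizing over the input proves (A.1) for $k+1$.

For $\phi\approx_T\psi$, (A.1) and (4.2) now give
$$
S(\phi)\le S^{(T)}(\phi)+\kappa e^{-T/\kappa}I\le S(\psi)+\big(\kappa e_T+\kappa e^{-T/\kappa}\big)I .
$$
Exchanging $\phi$ and $\psi$ completes the proof. ∎

*Proof of part 1.* By (5.4), $\gamma\le4\kappa/3$ and $4\delta\le\eta$. Hence the number $\sigma$ in Theorem 5.2 is at most $\varepsilon/6$. For every solution of the LMIs, $F$ is therefore stabilizing and
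$$
S\le S_F\le(1+\varepsilon/3)V\le(1+\varepsilon/3)^2\kappa I\le(1+\varepsilon)\kappa I. \tag{A.2}
$$

*Proof of part 2.* Let $\kappa_*\le\kappa$, and put
$$
\omega:=\frac{\varepsilon}{128\beta^4\kappa},\qquad\zeta:=\beta^2\omega=\frac\eta8\le\frac{\varepsilon}{128}.
$$
By (5.4), each term in the bound of Lemma A.1 is at most $\omega/2$. Thus
$$
\phi\approx_T\psi\quad\Longrightarrow\quad\|S(\phi)-S(\psi)\|\le\omega\le\zeta. \tag{A.3}
$$
In particular, (A.3) applies to any two points of one cell.

Consider the jump system with modes $1,\dots,N$, transition matrix $(w_{ij})$, and data $M_i,H_i$. Section 4 applies to it, and we mark its objects with a hat. Let $P_i:=S(c_i)$. By (A.3),
$$
\Big\|\sum_jw_{ij}P_j-\mathcal E(S)(c_i)\Big\|\le\sum_j\int_{\mathcal B_j}\|S(c_j)-S(\psi)\|\,\mathcal G(c_i,d\psi)\le\omega .
$$
Hence $\|\widehat{\mathcal Q}(P)_i-\mathcal Q(S)(c_i)\|\le\zeta$.

We have $\mathcal Q(S)[K]=S$ and $\mathcal Q(S)\ge\operatorname{diag}(S,0)$. Both parts of Lemma 4.2 therefore apply to the finite system, with the function $P$, the gains $K(c_i)$, and $\sigma=\zeta$. The finite system is thus stabilizable, and its Riccati solution satisfies
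$$
\frac{S(c_i)}{1+\zeta}\le\widehat S_i\le\frac{S(c_i)}{1-\zeta}. \tag{A.4}
$$

Set $X_i:=\widehat S_i^{-1}$ and $Y_i:=\widehat K_iX_i$. Then (5.3) holds with equality. Also $\widehat S_i\le\kappa(1-\zeta)^{-1}I\le\gamma I$. This proves (5.1).

Let $\mathcal B_j$ and $\mathcal B_l$ be adjacent. Three applications of (A.3) give $\|S(c_j)-S(c_l)\|\le3\zeta$. Since $S\ge I$, we have $S(c_l)\le(1+3\zeta)S(c_j)$. By (A.4),
$$
\widehat S_l\le\frac{(1+3\zeta)(1+\zeta)}{1-\zeta}\,\widehat S_j\le(1+8\zeta)\widehat S_j=(1+\eta)\widehat S_j .
$$
Inverting gives (5.2). The LMIs are therefore feasible.

Any solution of the LMIs satisfies (5.3). Lemma 4.2(1), applied to the finite system with $\sigma=0$, then gives $\widehat S_i\le V_i$, that is, $X_i\le\widehat S_i^{-1}$. Consequently the maximum of $\sum_i\operatorname{tr}X_i$ is attained, and every maximizer has $V_i=\widehat S_i$ for all $i$.

For $\phi\in\mathcal B_i$, (A.3) and (A.4) yield
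$$
V(\phi)=\widehat S_i\le\frac{1+\zeta}{1-\zeta}\,S(\phi)\le(1+\varepsilon/3)S(\phi).
$$
Together with (A.2) and $(1+\varepsilon/3)^2\le1+\varepsilon$, this proves (5.5). The last assertion of the theorem follows from parts 1 and 2 and Proposition 4.3. ∎

## References

[1] H. Akaike, Markovian representation of stochastic processes and its application to the analysis of autoregressive moving average processes, *Ann. Inst. Statist. Math.*, 26 (1974).

[2] O. L. V. Costa and D. Z. Figueiredo, Stochastic stability of jump discrete-time linear systems with Markov chain in a general Borel space, *IEEE Trans. Automat. Control*, 59 (2014).

[3] O. L. V. Costa and D. Z. Figueiredo, LQ control of discrete-time jump systems with Markov chain in a general Borel space, *IEEE Trans. Automat. Control*, 60 (2015).

[4] O. L. V. Costa, M. D. Fragoso, and R. P. Marques, *Discrete-Time Markov Jump Linear Systems*, Springer, 2005.

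[5] J. Desharnais, V. Gupta, R. Jagadeesan, and P. Panangaden, Approximating labelled Markov processes, *Inform. and Comput.*, 184 (2003).

[6] J. Desharnais, F. Laviolette, and M. Tracol, Approximate analysis of probabilistic processes: logic, simulation and games, in *Proc. QEST*, 2008.

[7] Z. Du, L. Balzano, and N. Ozay, Mode reduction for Markov jump systems, arXiv:2205.02697, 2022.

[8] S. Haesaert, S. Soudjani, and A. Abate, Verification of general Markov decision processes by approximate similarity relations and policy refinement, *SIAM J. Control Optim.*, 55 (2017).

[9] Y. Hosoe and T. Hagiwara, On second-moment stability of discrete-time linear systems with general stochastic dynamics, arXiv:1911.00308, 2019.

[10] I. Kordonis and G. P. Papavassilopoulos, On stability and LQ control of MJLS with a Markov chain with general state space, *IEEE Trans. Automat. Control*, 59 (2014).

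[11] R. H. Leon and A. D. Kara, Discrete-time stochastic control beyond i.i.d. noise, arXiv:2611.14088, 2026.

[12] B. Lincoln and A. Rantzer, Relaxing dynamic programming, *IEEE Trans. Automat. Control*, 51 (2006).

[13] M. Wakaiki, M. Ogura, and J. P. Hespanha, LQ-optimal sampled-data control under stochastic delays: gridding approach for stabilizability and detectability, *SIAM J. Control Optim.*, 56 (2018), pp. 2634–2661. Statements are cited as in arXiv:1805.06676.

[14] J. C. Willems, Least squares stationary optimal control and the algebraic Riccati equation, *IEEE Trans. Automat. Control*, 16 (1971).

[15] C. Xiao, T. Hou, W. Zhang, and F. Deng, Detectability, Riccati equations, and the game-based control of discrete-time MJLSs with the Markov chain on a Borel space, arXiv:2502.13404, 2025.

[16] C. Xiao, T. Hou, W. Zhang, and F. Deng, Small gain theorem-based robustness analysis of discrete-time MJLSs with the Markov chain on a Borel space and its application to NCSs, arXiv:2502.14188, 2025.
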